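# Exact Bounds Between Kendall's Tau and Spearman's Rho for Permutations of Every Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Permutations for Shapley value estimation can be obtained from well-spaced points on a hypersphere. To analyse this method, Mitchell, Cooper, Frank and Holmes bounded the inner product of two embedded permutations of length $d$ in terms of their Kendall kernel, with an error of $O(1/d)$. The optimal bound is known in the limit $d\to\infty$. We determine it exactly, for every $d$ and every value of the kernel. Every extremal permutation is layered after the deletion of one entry, and the optimal values obey a simple recurrence. We also give in closed form the term of order $1/d$ by which the exact bound improves on the limiting one. The proof applies to arbitrary graphs and answers a question of Kittipassorn and Mészáros on frustrated triangles.

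**Keywords:** Kendall's tau, Spearman's rho, permutohedron, extremal graph theory

## 1. Introduction

The rank correlations of Spearman (1904) and Kendall (1938) measure two different distances on the permutohedron: Euclidean distance, and distance along edges. Mitchell et al. (2021) sample permutations that are well separated in the first sense, and their Theorem 2 converts this into separation in the second. They leave open whether the conversion is optimal.

Schreyer et al. (2017) found the exact region of the two correlations for continuous random variables, which answers the question as $d\to\infty$. For fixed $d$, their bound is generally not attained. Half of the finite problem follows from a theorem of Kittipassorn and Mészáros (2015), namely the half in which the limiting boundary is a straight line. Our goal is to solve the rest, where the limiting boundary consists of infinitely many curved arcs.

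In Section 3, we express the problem in terms of inversion graphs and solve it for all $d$. In Section 4, we compare the solution with the limiting bound. The longer proofs are in the appendices.

Our contributions are:

- The best possible upper and lower bounds on the inner product for every length and every value of the Kendall kernel, with the structure of the permutations attaining them.
- An explicit formula for the term of order $1/d$.
- The minimum number of frustrated triangles in a graph of any given order and size.

## 2. Background and Related Work

We fix notation, review the existing bounds, and state the two published theorems used in our proofs.

### 2.1 Notation

Let $\mathfrak S_d$ be the symmetric group and let $\mu=(\frac{d+1}2,\dots,\frac{d+1}2)$. For $d\ge2$, the map $A(\sigma)=(\sigma-\mu)/\sqrt{d(d^2-1)/12}$ places $\mathfrak S_d$ on a copy of $\mathbb S^{d-2}$, and $A(\sigma)^TA(\sigma')$ is Spearman's rho. Write
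$$D(\pi)=\tfrac12\sum_{i=1}^d(\pi(i)-i)^2 .$$
If $\sigma,\sigma'$ have $k$ discordant pairs, then $\pi=\sigma'\circ\sigma^{-1}$ has $k$ inversions, and
$$K_\tau(\sigma,\sigma')=1-\frac{2k}{\binom d2},\qquad A(\sigma)^TA(\sigma')=1-\frac{12D(\pi)}{d^3-d}.\tag{1}$$
Replacing $\sigma'$ by $d+1-\sigma'$ negates both quantities. Both optimal bounds are therefore determined by
$$F(d,k)=\min\{D(\pi):\pi\in\mathfrak S_d\text{ has }k\text{ inversions}\}.$$

For a graph with vertex set $V$, let $t_i$ be the number of vertex triples spanning exactly $i$ edges. We call the triples counted by $t_2$ *induced paths*. The closed neighbourhood of $v$ is $N[v]$, and $a_v=|N[v]|$. A *$j$-star* is a set of $j\ge0$ pairs with a common vertex, its centre.

### 2.2 Classical Bounds

Abbreviate $\tau=K_\tau(\sigma,\sigma')$ and $\varrho=A(\sigma)^TA(\sigma')$. Mitchell et al. (2021) prove
$$\varrho\le 3\tau+2-4\left(\frac{1+\tau}2\right)^{3/2}+O(d^{-1})$$
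and its mirror image. They deduce that $|\tau|\le1/2+o(1)$ when $\varrho=o(1)$.

The inequalities of Daniels (1950) and Durbin and Stuart (1951) have the limiting forms $|3\tau-2\varrho|\le1$ and $\varrho\le1-(1-\tau)^2/2$. The first already replaces $1/2$ by $1/3$. (The example following Theorem 2 of Mitchell et al. has $\tau\approx1-2^{1/3}$, rather than the stated $0.37$, so there is no conflict.)

### 2.3 The Limiting Region

For real $x\in[1,d]$, put $q=\lfloor d/x\rfloor$ and define $y$ and $k$ by
$$qx+y=d,\qquad qx^2+y^2=d+2k.\tag{2}$$
As $x$ increases, $k$ increases continuously and strictly from $0$ to $\binom d2$. Thus $(d,k)$ determines $(q,x,y)$, and we can define
$$\Psi(k)=\frac{qx^3+y^3-d}6 .$$
Away from the points $x=d/q$, differentiation gives
$$\Psi'(k)=\frac{x+y}2=\frac{d-(q-1)x}2.\tag{3}$$
Hence $\Psi$ is concave on each arc $d/(q+1)\le x\le d/q$.

Theorem 4.1 of Schreyer et al. (2017), applied with equal weights, gives $F(d,k)\ge\Psi(k)$, which is optimal to leading order. Exact regions have since been found for other pairs of rank correlations; see, for example, Ansari and Rockel (2026).

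### 2.4 Triangle Density

We use the theorem of Razborov (2008) in the form given by Reiher (2016, Theorem 5.1), applied to the complement. Every graph with $d$ vertices and $k$ edges satisfies
$$t_0\ge T:=\binom q3x^3+\binom q2x^2y.\tag{4}$$
Kenyon et al. (2020) use this theorem for densities of monotone patterns in permutations. Liu et al. (2020) find the exact minimum number of triangles in large graphs with edge density bounded away from one. Our objective differs from theirs, but we also pass from (4) to an exact result by local modifications.

### 2.5 Frustrated Triangles

A triple is *frustrated* if it spans an odd number of edges, so $t_0+t_2$ counts the frustrated triples of the complement. Kittipassorn and Mészáros (2015) ask for the minimum of this number at given order and size. Their Theorem 3 gives the answer when the complement has at most $\lfloor d^2/4\rfloor+\lfloor(d-1)/2\rfloor-1$ edges.

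We need the following part of it. If $k\ge\lfloor(d-1)^2/4\rfloor$, then among graphs with $d$ vertices and $k$ edges,
$$\min(t_0+t_2)=g(d-1-g),\qquad g=\min_{a\in\{0,\dots,d\}}\left|\binom d2-k-a(d-a)\right|.\tag{5}$$
Moreover, every minimiser arises from two disjoint cliques, one possibly empty, by adding or deleting a $g$-star.

## 3. Exact Bounds on $\mathfrak S_d$

We first extend $D$ to graphs and describe the candidates for its minimum. We then state the exact bounds.

### 3.1 Inversion Graphs and Layered Permutations

For a graph $G$ with $d$ vertices and $k$ edges, define
$$D(G)=k+t_2+t_3 .$$
This quantity is additive over components.

If the edges of $G$ are the inversions of $\pi$, then $D(G)=D(\pi)$. Indeed, $i-\pi(i)$ is the number of inversions ending at $i$ minus the number starting at $i$. Hence $D(\pi)=\sum_i i(i-\pi(i))$ is the sum of $j-i$ over inversions $i<j$, as observed by Durbin and Stuart (1951). Finally, a triple $i<m<j$ contains at least two inversions exactly when $(i,j)$ is an inversion.

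The identities $k(d-2)=t_1+2t_2+3t_3$ and $\sum_v\binom{a_v-1}2=t_2+3t_3$ give
$$2D(G)=dk-\binom d3+t_0+t_2,\qquad 6D(G)+d=\sum_va_v^2+4t_2.\tag{6}$$
Expanding with (2) shows that $2\Psi(k)=dk-\binom d3+T$. By (4),
$$2\bigl(D(G)-\Psi(k)\bigr)=t_2+X,\qquad X:=t_0-T\ge0.\tag{7}$$

A permutation is *layered* if it is obtained from the identity by reversing disjoint intervals. Equivalently, its inversion graph is a disjoint union of cliques. A clique of size $a$ contributes $\binom a2$ to $k$ and $\binom{a+1}3$ to $D$.

Call a graph *almost layered* if it arises from a disjoint union of cliques by one of two operations. The first deletes a $j$-star inside a clique. The second adds a $j$-star with its centre in a clique of size $c$ and its leaves in another clique of size $b$. Counting triples, the respective changes in $D$ are
$$-\binom{j+1}2\qquad\text{and}\qquad j(b+c)-\binom{j+1}2.\tag{8}$$

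Every almost layered graph is isomorphic to an inversion graph. To see this, order the layers suitably and move the first entry of one layer by $j$ places, either rightwards within its layer or leftwards into the preceding one.

### 3.2 The Extremal Permutations

**Theorem 1.** *Let $d\ge1$ and $0\le k\le\binom d2$ be integers, and let $g$ be as in (5). Then*
$$F(d,k)=\begin{cases}\dfrac12\left(dk-\dbinom d3+g(d-1-g)\right)&\text{if }k\ge\lfloor(d-1)^2/4\rfloor,\\[3mm] \displaystyle\min_a\left\{\binom{a+1}3+F\left(d-a,\;k-\binom a2\right)\right\}&\text{otherwise,}\end{cases}$$
*where $a$ ranges over integers with $1\le a<d$ and $0\le k-\binom a2\le\binom{d-a}2$. Every permutation attaining $F(d,k)$ is layered after the deletion of one entry.*

*If $d\ge2$ and $\sigma,\sigma'\in\mathfrak S_d$ have $K_\tau(\sigma,\sigma')=1-2k/\binom d2$, then*
$$-1+\frac{12F\bigl(d,\binom d2-k\bigr)}{d^3-d}\le A(\sigma)^TA(\sigma')\le1-\frac{12F(d,k)}{d^3-d},$$
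*and both bounds are attained for every $d$ and $k$.*

The first case of the formula is a translation of (5). The second case is the new one, and it follows from a statement about all graphs. Call a graph *extremal* if it minimises $D$ among graphs of the same order and size.

**Theorem 2.** *Every extremal graph is almost layered. If it has $d$ vertices and fewer than $\lfloor(d-1)^2/4\rfloor$ edges, then it is disconnected.*

We prove Theorem 2 in Appendix A.

*Proof of Theorem 1.* By Theorem 2, extremal graphs are inversion graphs. So $F(d,k)$ is also the minimum of $D$ over all graphs, and every minimising permutation has an almost layered inversion graph. Deleting the centre of the star leaves a layered permutation.

The first case of the formula follows from (5) and (6). In the second case, additivity shows that every term of the minimum is at least $F(d,k)$. An extremal graph is disconnected and has at most one non-complete component. It therefore has a complete component of some size $a<d$, and this $a$ gives equality. The bounds on the inner product follow from (1). ∎

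The recurrence computes $F(d,k)$ for all $k$, together with extremal permutations, in $O(d^4)$ arithmetic operations.

Theorem 2 also answers the question of Section 2.5. By (6), the least number of frustrated triples in a graph with $d$ vertices and $\binom d2-k$ edges is $2F(d,k)-dk+\binom d3$. Every minimiser is a complete multipartite graph with one star added or deleted.

## 4. The Term of Order $1/d$

We now measure the improvement over $F\ge\Psi$ in the range where $F$ is given by the recurrence. With $x,y$ as in (2), put
$$\theta=\lceil y\rceil-y,\qquad z_0=\theta(x-y),\qquad z_1=(1-\theta)(x-y),$$
$$H=\min\{z_0(x+y-z_0),\;z_1(x+y-z_1),\;z_0(x-y)\}.$$

**Theorem 3.** *Uniformly over $0\le k<\lfloor(d-1)^2/4\rfloor$, we have $F(d,k)=\Psi(k)+H/2+o(d^2)$. Equivalently, the largest inner product of two permutations with $k$ discordant pairs is*
$$1-\frac{12\Psi(k)}{d^3-d}-\frac{6H}{d^3}+o(d^{-1}).$$

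The proof is in Appendix B. The first two terms are the bound of Schreyer et al. Since $H\ge\theta(1-\theta)(x-y)^2$, the third has order exactly $1/d$ for a positive proportion of the values of $k$.

The three entries of $H$ are the costs of three ways to restore the number of inversions after rounding $y$. One can add a star, delete a star, or make the large layers unequal. The last option makes the exact solution depend on representations by quadratic forms, which explains our use of a recurrence in Theorem 1.

**Corollary 4.** *Fix an integer $z\ge0$, and let $d=7N$ and $k=3\binom{2N}2+\binom N2+z$. For all large $N$, a layered permutation attains $F(d,k)$ if and only if $z=e_1^2+e_1e_2+e_2^2$ for some integers $e_1,e_2$.*

This is also proved in Appendix B.

## 5. Conclusion

We have determined the smallest and largest angle between two vertices of the permutohedron at a given graph distance, in every dimension. This gives the optimal form of the bound of Mitchell et al. and identifies the first correction to the limiting region of Schreyer et al. Two questions remain: which intermediate inner products occur for given $d$ and $k$, and what the true order of the error in Theorem 3 is.

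## References

N. Ailon, M. Charikar and A. Newman. Aggregating inconsistent information: ranking and clustering. *Journal of the ACM*, 55, 2008.

J. Ansari and M. Rockel. The exact Spearman rho-footrule region via optimal transport with applications to finite rankings, mixability, and Chatterjee's rank correlation. arXiv:2608.20176, 2026.

H. E. Daniels. Rank correlation and population models. *Journal of the Royal Statistical Society B*, 12, 1950.

J. Durbin and A. Stuart. Inversions and rank correlation coefficients. *Journal of the Royal Statistical Society B*, 13, 1951.

S. Karlin and A. Novikoff. Generalized convex inequalities. *Pacific Journal of Mathematics*, 13, 1963.

M. G. Kendall. A new measure of rank correlation. *Biometrika*, 30, 1938.

R. Kenyon, D. Král', C. Radin and P. Winkler. Permutations with fixed pattern densities. *Random Structures & Algorithms*, 56, 2020.

T. Kittipassorn and G. Mészáros. Frustrated triangles. *Discrete Mathematics*, 338, 2015. arXiv:1411.1749.

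H. Liu, O. Pikhurko and K. Staden. The exact minimum number of triangles in graphs of given order and size. *Forum of Mathematics, Pi*, 8, 2020. arXiv:1712.00633.

R. Mitchell, J. Cooper, E. Frank and G. Holmes. Sampling permutations for Shapley value estimation. arXiv:2104.12199, 2021.

A. A. Razborov. On the minimal density of triangles in graphs. *Combinatorics, Probability and Computing*, 17, 2008.

C. Reiher. The clique density theorem. *Annals of Mathematics*, 184, 2016. arXiv:1212.2454.

M. Schreyer, R. Paulin and W. Trutschnig. On the exact region determined by Kendall's tau and Spearman's rho. *Journal of the Royal Statistical Society B*, 79, 2017. arXiv:1502.04620.

C. Spearman. The proof and measurement of association between two things. *American Journal of Psychology*, 15, 1904.

## Appendix A. Proof of Theorem 2

For an extremal graph $G$ with $d$ vertices and $k$ edges, write $E=2(D(G)-\Psi(k))$. We first bound $E$ by a construction. By (7), $G$ then has few induced paths. We next determine the structure of $G$ around any vertex lying in few such paths, and use it to show that $G$ is disconnected.

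### A.1 An Upper Bound

**Lemma 5.** *If $k<\lfloor(d-1)^2/4\rfloor$, there are integers $r\ge2$ and $1\le b\le x$ with $rb\le d-1$ and*
$$E\le\frac{b^2}3+\frac{rb}8+\frac r6 .$$

*Proof.* Start with $d$ cliques of size one. Repeatedly move a vertex from a smallest clique, of size $c$, to a smallest of the $r$ other cliques, of size $b\ge c$. Discard empty cliques. By induction, those $r$ cliques have size $b$ or $b+1$ both before and after the step. Also $rb\le d-1$.

The process reaches two balanced cliques, which have $\lfloor(d-1)^2/4\rfloor$ edges. So some step with $r\ge2$ takes the edge count and $D$ from $(k_0,D_0)$ to $(k_1,D_1)$, where $k=(1-s)k_0+sk_1$ and $0\le s\le1$. Here
$$k_1-k_0=b-c+1,\qquad D_1-D_0=\tfrac12(k_1-k_0)(b+c).$$

Let $j=\min(k-k_0,k_1-k)$, so that $c-1\le b-2j$. We obtain exactly $k$ edges either by adding a $j$-star between the two cliques before the step, or by deleting a $j$-star from the enlarged clique after it. By (8), the resulting graph satisfies
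$$2D-2\bigl((1-s)D_0+sD_1\bigr)=j(b+c-1-j)\le j(2b-3j)\le b^2/3.\tag{9}$$

In each of the two configurations, replace the $r$ sizes by their mean $b+\theta_i$, where $0\le\theta_i\le1$. This lowers the edge count by $\kappa_i=r\theta_i(1-\theta_i)/2\le r/8$. Comparing sums of cubes gives
$$D_i=\Psi(k_i-\kappa_i)+\kappa_i\left(b+\frac{1+\theta_i}3\right).$$
Both means lie in $[d/(r+1),d/r]$. With $\kappa=(1-s)\kappa_0+s\kappa_1$, concavity on this arc gives
$$(1-s)D_0+sD_1\le\Psi(k-\kappa)+\kappa(b+2/3).$$
Throughout $[k-\kappa,k]$ the parameter $x$ is at least $b$, so (3) gives $\Psi(k-\kappa)\le\Psi(k)-\kappa b/2$. Together with (9), this yields $E\le b^2/3+\kappa(b+4/3)$, and $\kappa\le r/8$. ∎

### A.2 Local Structure

Let $S\subseteq V$ have size $a$. A *hole* of $S$ is a non-edge inside $S$, and an *exit* is an edge with exactly one end in $S$. Holes and exits are called *defects*. Suppose there are $h$ holes and $p$ exits, and put $M=h+p$. For $u\notin S$, let $\beta(u)$ be its degree in $G-S$. Define:

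- $W$, the sum of $\beta(u)$ over all exits, where $u$ is the outer end;
- $R$, the number of pairs of disjoint defects plus twice the number of triangles of defects;
- $Z$, the number of pairs of exits with the same inner end and non-adjacent outer ends.

The following identity is a local counterpart of Proposition 8(ii) of Kittipassorn and Mészáros (2015):
$$D(G)=\binom{a+1}3+D(G-S)+p(a+1)+W-\binom{M+1}2+R+2Z.\tag{10}$$

To prove it, compare $G$ with the disjoint union of $G-S$ and a clique on $S$. The edge count changes by $p-h$. A triple containing $i$ defects, of which $i'$ are exits, changes its contribution to $t_2+t_3$ as follows.

| Triple | Change |
|---|---|
| At least two vertices in $S$ | $i'-\binom i2+2\binom i3$ |
| One vertex in $S$, the other two adjacent | $i'-\binom i2$ |
| One vertex in $S$, the other two non-adjacent | $\binom i2$ |

These changes sum to $p(a-1)+W-\binom M2+R+2Z$, which gives (10).

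**Lemma 6.** *Let $G$ be extremal and suppose $M<a$.*

*(i) If $\max(h,p)<a/2$, then $\min(h,p)=0$.*

*(ii) All defects of $S$ share a vertex.*

*Proof.* Suppose that, keeping $G-S$ fixed, we replace the defects by a single star of $h-j$ holes and $p-j$ exits, without increasing $W$ or $Z$. The edge count is unchanged, and the new value of $R$ is zero. Extremality and (10) then imply
$$R\le j(2M-2j-a).\tag{11}$$
Such a replacement exists for $j=\min(h,p)$. If $h\ge p$, use a star of holes. Otherwise, use a star of exits centred at an outer end with least $\beta$. There is room for either star because $M<a$. Since $M-j=\max(h,p)$ and $R\ge0$, this proves (i).

For (ii), choose a vertex $w$ lying in the most defects, and suppose that $\ell\ge1$ defects avoid $w$. We claim that (11) holds for some $0\le j\le\ell$. If $h\le\ell$, the previous choice works. If $h>\ell$, then $w$ lies in a hole, so $w\in S$. In this case let $j\le\ell$ be the number of exits avoiding $w$. Delete these exits, and replace the holes by $h-j$ holes at $w$. This proves the claim. As $a\ge M+1$, we obtain
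$$R\le j(M-1-2j).\tag{12}$$

A defect avoiding $w$ meets at most two of the $M-\ell$ defects at $w$, and forms a triangle if it meets two. Also, every defect is disjoint from at least $M+1-2(M-\ell)$ others. Hence
$$R\ge\ell(M-1-\ell),\qquad R\ge\tfrac12M(2\ell+1-M).$$
If $2\ell\le M-1$, the first bound is positive and at least $j(M-1-j)$, contradicting (12). If $2\ell\ge M$, then, since $M\ge2$,
$$R\ge\frac M2\max(M-1-\ell,\;2\ell+1-M)\ge\frac{M(M-1)}6>\frac{(M-1)^2}8\ge j(M-1-2j).$$
This also contradicts (12). ∎

Call $(Q,w)$ a *pendant clique* if $Q$ is a clique, $w\notin Q$, and $Q$ has $m\ge1$ exits, all ending at $w$. It is *partial* if $m<|Q|$ and *full* otherwise.

**Lemma 7.** *Let $G$ be extremal.*

*(i) There are no partial pendant cliques $(Q,w)$ and $(Q',w')$ with $Q\cap Q'=\emptyset$ and $w,w'\notin Q\cup Q'$.*

*(ii) Let $S$ be a clique with $1\le p<|S|$ exits, all with the same inner end. Then the set $U$ of their outer ends is a clique. For some $u\in U$, replacing the exits by $p$ edges from $u$ to $S$ gives an extremal graph in which $(S,u)$ is a partial pendant clique. The vertex sets of the components are unchanged.*

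*Proof.* (i) Let $m,m'$ be the numbers of exits. Applying (10) to $Q$ and then to $Q'$ shows that $D$ is an affine function of $(m,m')$ plus
$$-\tfrac12m^2-\tfrac12m'^2+\mathbf 1_{w=w'}\,mm' .$$
This is strictly concave when $m+m'$ is fixed. Both $(m+1,m'-1)$ and $(m-1,m'+1)$ are feasible, so one of them lowers $D$.

(ii) Choose $u\in U$ with least $\beta$. By (10), the replacement lowers $D$ by $(W-p\beta(u))+2Z$. Both terms are non-negative, so both vanish. Thus $U$ is a clique, and the other assertions follow. ∎

### A.3 Disconnectedness

**Proposition 8.** *If $k<\lfloor(d-1)^2/4\rfloor$, no extremal graph is connected.*

*Proof.* Suppose $G$ is connected and extremal. The bound on $k$ implies that $V$ is not a union of two cliques. It also gives $d+2k<d^2/2$, so $q\ge2$.

Let $M(v)$ be the number of defects of $N[v]$. This equals the number of induced paths containing $v$, an observation that also underlies the pivot algorithm of Ailon et al. (2008). Thus
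$$\Sigma:=\sum_v\bigl(a_v-M(v)\bigr)=qx^2+y^2-3t_2.\tag{13}$$

*Step 1: bounding $E$.* In a connected non-complete graph, every vertex lies in an induced path, since $M(v)=0$ would make $N[v]$ a complete component. Start from one induced path of $G$ and add vertices one at a time, preserving connectedness. Each creates a new induced path, so $t_2\ge d-2$.

By (7) and Lemma 5,
$$rb-1\le t_2\le E\le b^2/3+rb/8+r/6.$$
Since $r\ge2$, this implies $4b^2-21b+16\ge0$, which fails for $1\le b\le4$. Therefore $x\ge b\ge5$, and
$$3(d-2)\le3t_2\le3E\le b^2+\frac{rb}2\le x^2+\frac{d-1}2.\tag{14}$$

*Step 2: locating the positive terms of $\Sigma$.* Call $v$ *light* if $M(v)<a_v$. By Lemma 6(ii), the defects of $N[v]$ then share a vertex $w$, and $w\ne v$ because $v$ lies in no defect. So $(N[v]\setminus\{w\},w)$ is a pendant clique. If it is full, Lemma 7(ii) applies to $S=N[v]$ and produces a connected extremal graph with a partial pendant clique.

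We may therefore assume that either $G$ has no light vertex, so that $\Sigma\le0$, or $G$ has a partial pendant clique $(Q,w)$. Consider the second case, and note that $G-Q$ is connected. We claim that every light vertex lies in $Q\cup\{w\}$.

Suppose $v'\notin Q\cup\{w\}$ is light, with pendant clique $(Q',w')$ as above. Then $Q'$ is the component of $G-w'$ containing $v'$. If $w'\in Q$, then $V\setminus Q\subseteq Q'$, and $V$ is a union of two cliques. So $w'\notin Q$. If $w'=w$, then $Q$ and $Q'$ are different components of $G-w$. If $w'\ne w$, then $Q\cup\{w\}$ is connected, is not a clique and avoids $w'$, so it is disjoint from $Q'$. In both cases, Lemma 7(i) forces $(Q',w')$ to be full.

Now apply Lemma 7(ii) to $S=Q'\cup\{w'\}=N[v']$. If $w'=w$, the clique $U$ meets $Q$ and hence lies in $Q$. Then $V=Q\cup S$ is a union of two cliques. If $w'\ne w$, then $U\cap Q=\emptyset$, and the new extremal graph has partial pendant cliques $(Q,w)$ and $(S,u)$, contrary to Lemma 7(i). This proves the claim.

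Let $c=|Q|$. Suppose $w$ has $m$ neighbours and $h=c-m$ non-neighbours in $Q$, and $\delta$ neighbours outside $Q$. All three numbers are positive. The value of $a_v-M(v)$ is $h$ at each non-neighbour of $w$ in $Q$, and $m+1-\delta$ at each neighbour in $Q$.

At $w$ we have $a_w=1+m+\delta$ and $M(w)\ge mh+m\delta+1$. The last term counts an induced path through $w$ in the connected non-complete graph $G-Q$. Summing these contributions and using $mh\ge c-1$ gives
$$\Sigma\le c^2-3mh-2m(\delta-1)+\delta\le c^2-3c+4\le c(c-1).\tag{15}$$

*Step 3: the case $q\ge3$.* By (13) and (14),
$$\Sigma\ge(q-1)x^2+y^2-\tfrac12(qx+y-1)\ge2x^2-\tfrac32x\ge\tfrac75x\left(\tfrac75x-1\right).$$
So $Q$ exists, and (15) gives $c\ge7x/5$. Every $v\in Q$ has $a_v\ge c$, whence
$$\sum_v(a_v-x)^2\ge c(c-x)^2\ge\tfrac{28}{125}x^3 .$$
On the other hand, (2), (6) and (14), with $d\ge3x$ and $x\ge5$, give
$$\sum_v(a_v-x)^2=y(x-y)^2+3E-4t_2\le\tfrac4{27}x^3+x^2-\tfrac72d+\tfrac{15}2\le\tfrac4{27}x^3+x^2-9x .$$
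Since $\frac{28}{125}-\frac4{27}>\frac3{40}$, we get $\frac3{40}x^2-x+9\le0$. This quadratic has negative discriminant, a contradiction.

*Step 4: the case $q=2$.* Here (14) reads
$$3t_2\le 3E\le x^2+x+\tfrac12(y-1).\tag{16}$$
If $\Sigma\le x(x-1)$, then (13) gives $3t_2\ge x^2+x+y^2$, contradicting (16). So $Q$ exists, and $c=x+\epsilon$ with $\epsilon>0$.

The graph $G$ has $x^2+2xy$ non-edges, so $G-Q$ has $x^2+2xy-c(d-c)+m$. Of these, $d-c-1-\delta$ contain $w$. Counting independent triples with a vertex in $Q$, and using $T=x^2y$ and $d=2x+y$, we find
$$\begin{aligned}X&\ge c\bigl(x^2+2xy-c(d-c)+m\bigr)-m(d-c-1-\delta)-x^2y\\&=\epsilon^2(c-y)+m(2c-d+1+\delta).\end{aligned}\tag{17}$$

Put $L=h+\delta$. The set $Q\cup\{w\}$ has $h\ge1$ holes and $\delta\ge1$ exits. By Lemma 6(i), $\max(h,\delta)\ge(c+1)/2$, so $2L\ge c+3$. Also $\delta\le L-1$ and $L\ge c-m+1$. Therefore
$$\begin{aligned}3mL-m-\delta&\ge2L+3(m-1)L-m+1\\&\ge2(c-m+1)+(m-1)(c+3)-m+1=(m+1)c .\end{aligned}$$
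Since $X\ge0$, we have $3E\ge3t_2+X$. Combining (13), the first inequality of (15), and (17) gives
$$\begin{aligned}3E&\ge2x^2+y^2-c^2+\epsilon^2(c-y)+m(2c-d)+(3mL-m-\delta)\\&\ge2x^2+y^2-c^2+\epsilon^2(c-y)+m(3c-d)+c .\end{aligned}$$
Now $3c-d=(c-y)+2\epsilon>0$, while $m\ge1$ and $\epsilon^2+1\ge2\epsilon$. Hence
$$3E\ge2x^2+y^2-c^2+2\epsilon(c-y)+2\epsilon+c=x^2+x+(y-\epsilon)^2+3\epsilon .$$
This exceeds the right side of (16) by $(y-\epsilon)^2-\frac12(y-\epsilon)+\frac12+\frac52\epsilon>0$, a contradiction. ∎

### A.4 Completing the Proof

Let $G$ be extremal. By additivity, each component is extremal for its own order and size. By Proposition 8 and (6), the theorem of Section 2.5 applies to it. So each component is a clique with a star deleted, or two cliques joined by a star. It remains to show that at most one component is not complete.

A non-complete component of either kind has a partial pendant clique, unless it consists of two cliques sharing exactly one vertex. In that case, Lemma 7(ii) applied to the larger clique produces a partial pendant clique without changing the other components. Two non-complete components would therefore contradict Lemma 7(i). Hence $G$ is almost layered, which together with Proposition 8 proves Theorem 2. ∎

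## Appendix B. Proofs of Theorem 3 and Corollary 4

We must show that $E=H+o(d^2)$. By passing to subsequences, it suffices to treat sequences with $x/d\to\xi$ and $y/d\to\eta$. If $\xi=0$, then $H\le x^2=o(d^2)$, and $E=o(d^2)$ by Lemma 5. We may thus assume that $\xi>0$ and that $q\ge2$ is constant.

Consider a disjoint union of cliques on $d$ vertices, of which $q$ have sizes $x+\epsilon_1,\dots,x+\epsilon_q$. Let the remaining $Y=y+t$ vertices span $u$ non-edges, and put $\omega=\frac12\sum\epsilon_i^2$. Since $\sum\epsilon_i=-t$, the graph has $k+\Delta$ edges, where
$$\Delta=\omega-u-t(x-y-t/2).\tag{18}$$
By (6), the remaining vertices contribute at least $(Y^3-Y)/3-Yu$ to $2D$, with equality if $u=0$. Expanding the cubes and substituting (18) gives
$$2(D-\Psi(k))\ge(x+y)\Delta+(x-y)\left(\omega-\frac{t^2}2\right)+(x-t)u+\frac13\left(t^3+\sum\epsilon_i^3\right),\tag{19}$$
again with equality if $u=0$.

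### B.1 The Upper Bound

Take $u=0$ and make the $q$ large cliques as equal as possible. Consider three constructions.

1. Take $Y=\lceil y\rceil$, so $\Delta=-z_0+O(1)$. Add a star of $z_0+O(1)$ edges from the small clique to a large one.
2. Take $Y=\lceil y\rceil-1$, so $\Delta=z_1+O(1)$. Delete a star of $z_1+O(1)$ edges from a large clique.
3. Take $Y=\lceil y\rceil$ and move $\lfloor\sqrt{z_0}\rfloor$ vertices from one large clique to another. Then $\omega=z_0+O(\sqrt d)$ and $\Delta=O(\sqrt d)$.

If $y=0$, then $z_0=H=0$, and only the first construction is needed, with an empty star.

By (8) and (19), the values of $2(D-\Psi(k))$ are the three entries of $H$, up to $O(d^{3/2})$. Each graph has $k+O(\sqrt d)$ edges, and changing one edge changes $D$ by less than $d$. Hence $E\le H+O(d^{3/2})$.

If $\eta=\xi$, then $H=o(d^2)$, and $E\ge0$ finishes the proof. From now on, assume $\eta<\xi$.

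### B.2 The Lower Bound

Consider almost layered graphs with $k+O(1)$ edges and $D=F(d,k)+O(d)$. These include all extremal graphs. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the clique sizes before the star operation, padded with zeros. Let $j$ be the number of edges added, taken negative for a deletion. Then $|j|\le\lambda_1$, and the star changes $D$ by $O(d^2)$.

*The limiting sizes.* Pass to a subsequence with $\lambda_i/d\to\zeta_i$ for every $i$. Since $\lambda_i/d\le1/i$ and $E=O(d^2)$,
$$\sum\zeta_i\le q\xi+\eta,\qquad\sum\zeta_i^2=q\xi^2+\eta^2,\qquad\sum\zeta_i^3=q\xi^3+\eta^3 .$$
We identify $\zeta$ by a sign-change argument in the style of Karlin and Novikoff (1963). For $s\ge0$, put
$$\psi(s)=\sum_i(\zeta_i-s)_+-q(\xi-s)_+-(\eta-s)_+ .$$
Then $\psi(0)\le0$, and $\psi\ge0$ on $[\xi,\infty)$. Within $[0,\xi]$, counting slopes shows that $\psi$ is non-increasing for $s<\zeta_{q+1}$ and non-decreasing for $s>\zeta_{q+1}$. So there is an $s_0$ with $(s-s_0)\psi(s)\ge0$ for all $s\ge0$.

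The two equalities above say that $\int\psi=\int s\psi=0$. Hence $\psi=0$, and $\zeta=(\xi,\dots,\xi,\eta,0,\dots)$ with $q$ copies of $\xi$.

*The cost of the cliques.* Apply (18) and (19) with $x+\epsilon_i=\lambda_i$. We have $\epsilon_i=o(d)$, $t=o(d)$ and $\Delta=-j+O(1)=O(d)$. As $x-y$ has order $d$, (18) gives $|t|=O((\omega+u+d)/d)$, and so $t^2=o(\omega+u+d)$. The left side of (19) is $O(d^2)$, so
$$(x-y-o(d))\,\omega+(x-o(d))\,u\le O(d^2).$$
Therefore $\omega,u=O(d)$ and $t=O(1)$, and (18) becomes
$$t(x-y)=\omega-u+j+O(1).\tag{20}$$
If $\eta>0$, the bound $u=O(d)$ also shows that only $\nu=O(1)$ vertices lie outside the first $q+1$ cliques. In that case $u=\nu y+O(1)$.

*The cost of the star.* By (8) and (19),
$$E\ge(x-y)\omega+xu+|j|(x+y-|j|)-o(d^2),\tag{21}$$
provided that $j\le0$, or $j=o(d)$, or the star joins cliques of total size at least $x+y-o(d)$.

After passing to a subsequence, only one other case is possible: $\eta>0$, and an added star is centred outside the first $q+1$ cliques. The centre's own clique then has size $O(1)$. Delete the edges joining the centre to that clique, and regard the centre as a member of the clique containing the leaves. The result belongs to the class under consideration and is described by a deleted star. After this replacement, (20) and (21) hold in every case.

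*Combining the costs.* Put $\ell=x-y$. Let $\Phi$ be the $\ell$-periodic function given on $[0,\ell]$ by
$$\Phi(z)=\min\{z(x+y-z),\;(\ell-z)(x+y-\ell+z),\;\ell z\}.$$
It is Lipschitz with constant $x+y$, concave on $[0,\ell]$, and zero at both endpoints.

It is also subadditive. For $z,z'\in[0,\ell]$ with $z+z'\le\ell$, this follows from concavity. If $z+z'>\ell$, apply the same argument to the reflected function at $\ell-z$ and $\ell-z'$.

Since $t-\theta$ is an integer, (20) gives
$$H=\Phi(t\ell)\le\Phi(\omega)+\Phi(j)+\Phi(-u)+O(d).$$
We bound the three terms in turn.

First, $\Phi(\omega)\le\ell\omega$ by definition.

Next, for $0\le z\le x$, let $\gamma$ be the distance from $z$ to $\ell\mathbb Z$. Then $\gamma\le z$ and $\gamma\le|z-\ell|\le x+y-z$, so
$$\Phi(\pm z)\le\gamma(x+y-\gamma)\le z(x+y-z).\tag{22}$$
As $|j|\le x+o(d)$, it follows that $\Phi(j)\le|j|(x+y-|j|)+o(d^2)$.

Finally, if $\eta=0$, then $\Phi(-u)\le(x+y)u=xu+o(d^2)$. If $\eta>0$, subadditivity and (22) give $\Phi(-u)\le\nu\Phi(-y)+O(d)\le xu+O(d)$.

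Comparison with (21) yields $H\le E+o(d^2)$, which proves Theorem 3. ∎

### B.3 Proof of Corollary 4

Here $q=3$, $x=2N+O(1/N)$ and $0\le N-y=O(1/N)$. So $H=O(d)$ and $E=o(d^2)$.

Apply Section B.2 to any sequence of extremal graphs, taking $j=0$ whenever the graph is a disjoint union of cliques. By (21), the numbers $\omega$, $u$ and $|j|$ are all $o(d)$. Hence $\nu=0$, and the replacement in Section B.2, if it was used, deleted no edge. By (20), $t=o(1)$, so $Y=N$ for large $N$.

The clique sizes are therefore $2N+e_1$, $2N+e_2$, $2N+e_3$ and $N$, where $e_1+e_2+e_3=0$. Put
$$z'=\tfrac12\sum e_i^2=e_1^2+e_1e_2+e_2^2 .$$
Then $z'=o(N)$, and counting edges gives $j=z-z'$. If the extremal graph is a disjoint union of cliques, then $z=z'$ has the required form.

Conversely, suppose $z$ has this form, and let $D_0=3\binom{2N+1}3+\binom{N+1}3$. A union of four cliques shows that $F(d,k)\le D_0+2Nz+O(1)$. If $j>0$, then (8) gives $D\ge D_0+2Nz'+3Nj-O(1)$. If $j<0$, it gives $D=D_0+(2-o(1))Nz'$ with $z'\ge z+1$. Both values exceed the upper bound for large $N$. Hence $j=0$, and a layered permutation attains $F(d,k)$. ∎
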